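# Unobserved restless bandits with finite memory have a bounded relaxation gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restless bandits with $n$ heterogeneous arms, of which exactly $m$ are activated at each time. For arms whose states are never observed, we bound the distance between the optimal cost and the usual relaxation in terms of a single-arm quantity $D$, the largest effect that past actions can have on future cost. If $D$ is finite, the optimal average cost of the whole system is within $3D$ of Whittle's bound. The optimal normalized discounted cost is within $14D$ of the relaxation that imposes the budget in expectation at every time. Neither bound grows with $n$ or $m$. For the unobserved restart model of Akbarzadeh and Mahajan, $D$ is bounded uniformly in the discount factor $\beta$, and a gap of $O(D\log n)$ is attained in time polynomial in the input size and $1/(1-\beta)$. If the state is observed after each restart, the gap can instead be of order $\sqrt n$. The main tool is an extension of the Hobby–Rice theorem to arbitrary mixtures of any number of functions.

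## 1. Introduction

In a restless bandit problem, a limited resource is shared among $n$ controlled Markov processes, called arms. Maintenance planning and sensor scheduling are standard examples. Almost all scalable methods start from Whittle's relaxation [2], which enforces the resource constraint only on average and so separates the arms. A basic question is how far the relaxed cost can lie below the optimal cost. We call this difference, summed over all arms, the *relaxation gap*.

Akbarzadeh and Mahajan [1] study two partially observable models in which activation restarts an arm. In model A nothing is observed. In model B the state is revealed after each restart. They prove that both models are indexable and show how to compute the Whittle index. Their evidence about performance is numerical, and it leaves open how much the relaxation loses in either model.

General results give a gap of order $\sqrt n$. This is known for finite horizons [3] and for discounted cost [4, 5], with constants that grow with the horizon. It is also known for average cost under ergodicity conditions, with identical arms [6] or heterogeneous arms [7]. Smaller gaps are known for identical arms under attractor and non-degeneracy conditions [8].

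An unobserved arm has deterministic belief dynamics. For deterministic systems, Shapley–Folkman arguments give bounds that do not depend on $n$ [9, 10]. These bounds grow with the number of coupling constraints, which here is the horizon, so they say nothing about average cost. Horizon-free results are available for special costs. When payoffs lie in $[0,1]$ and increase with the time since the last activation, the guarantees of [11, 12] give a gap of $O(\sqrt m)$. For arms with service deadlines, logarithmically many extra servers close the gap [13], and a single server loses very little capacity when all deadlines are long [14].

We prove that, without observations, neither the number of arms nor the horizon contributes to the gap. Let $D$ be the memory of the arms (Definition 1). Our contributions are the following.

- For unobserved arms with finite memory, the gap is at most $3D$ for average cost. For discounted cost it is at most $14D$, relative to the per-period relaxation. The arms may all differ, and we assume no monotonicity, aperiodicity or indexability. In model A, $D$ is bounded uniformly in the discount factor.
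- For model A with discounted cost, we give a linear programming algorithm whose gap is $O(D\log n)$. Its running time is polynomial in the input size and the effective horizon.
- The average-cost bound is tight up to its constant. In model B, two-state arms can have a gap of order $\sqrt n$.

The proofs rest on a splicing theorem. Any mixture of $\mathbb R^d$-valued functions has the same integral as a function that switches between them at most $3d-2$ times. The case of two functions is due to Hobby and Rice [15] for equal weights, and follows with $O(d)$ switches from Stromquist and Woodall [16] for unequal weights. The closest results we know for many functions are Alon's consensus division theorem [17] and the disproportionate division theorem of Crew, Narayanan and Spirkl [18]. Both concern functions of a special form. Our algorithm adapts the halving idea used by Alon and Graur [19] for splitting necklaces.

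Section 2 describes the model and Section 3 the relaxations. Section 4 states the bounds on the gap, and Section 5 constructs the schedules. The longer proofs are collected in Section 6, and Section 7 concludes.

### 1.1 Notations and Definitions

Superscripts refer to arms and subscripts to time. We write $[k]=\{1,\dots,k\}$ and $\operatorname{span}(f)=\max f-\min f$. The norm $\|\cdot\|$ is Euclidean. Probability mass functions (PMFs) on states are row vectors. A *dyadic interval* of length $\ell$ is a set $\{j\ell,\dots,(j+1)\ell-1\}$, where $\ell$ is a power of two and $j\ge0$ is an integer. For $\ell\ge2$, its *midpoint* is $j\ell+\ell/2$.

## 2. Model and Problem Formulation

### 2.1 Arms and observation models

An arm consists of a finite state space, transition matrices $P(0)$ and $P(1)$ for the passive and active actions, a cost $c(x,a)\ge0$, and an initial distribution $\pi_0$. Given their actions, different arms evolve independently.

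An arm has the *restart property* if every row of $P(1)$ equals one PMF $Q$. In that case we write $P=P(0)$. An arm is *unobserved* if the operator never receives information about its state. The two models of [1] are as follows.

- **Model A.** The arms have the restart property and are unobserved. As in [1], each initial distribution has the form $QP^k$ for some $k\ge0$.
- **Model B.** The arms have the restart property, and the operator learns the state drawn from $Q$ at each restart.

Unless model B is named, all arms below are unobserved. They need not have the restart property.

### 2.2 The scheduling problem

The belief of an unobserved arm evolves as $\pi_{t+1}=\pi_tP(a_t)$. Its expected cost is $\bar c(\pi,a)=\sum_x\pi(x)c(x,a)$. A policy is therefore a *schedule*, that is, an array $\boldsymbol a=(a^i_t)$ of actions. Fix $1\le m<n$. A schedule is *feasible* if $\sum_i a^i_t=m$ for every $t$. Define

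$$
J_\beta(\boldsymbol a)=(1-\beta)\sum_{t\ge0}\beta^t\sum_{i}\bar c^i(\pi^i_t,a^i_t)\quad(0<\beta<1),
\qquad
J_1(\boldsymbol a)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\bar c^i(\pi^i_t,a^i_t).
$$

**Problem 1.** For $\beta\in(0,1]$, minimize $J_\beta$ over feasible schedules.

We denote the infimum by $J^*_\beta$. Costs are summed over the arms, so $J^*_\beta$ is typically of order $n$.

### 2.3 Memory of an arm

A belief is *reachable* if it results from $\pi_0$ after a finite, possibly empty, sequence of actions.

**Definition 1 (Memory).** Fix $\beta\in(0,1]$. The memory of an arm is

$$
\sup\ \sum_{t=0}^{r}\beta^t\big[\bar c(\xi_t,a_t)-\bar c(\xi'_t,a_t)\big].
$$

The supremum is over $r\ge0$, actions $a_0,\dots,a_r$, and reachable beliefs $\xi_0,\xi'_0$. Both beliefs evolve under the same actions. We let $D$ denote the largest memory among the $n$ arms.

The restart property keeps the memory bounded as $\beta\to1$. Let $\phi=c(\cdot,0)$, and let $P^*$ be the Cesàro limit of the powers of $P$. Let $h$ solve $(I-P)h=\phi-P^*\phi$. Such a bias vector exists for every finite chain [20, Ch. 8].

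**Proposition 1.** In model A, for every $\beta\in(0,1]$, the memory of an arm is at most $2\operatorname{span}(h)+\operatorname{span}(c(\cdot,1))$.

*Proof.* Every reachable belief has the form $\xi=QP^k$, so $\xi P^*=QP^*$. For two reachable beliefs and $r$ passive steps,

$$
\sum_{t<r}(\xi-\xi')P^t\phi=(\xi-\xi')(h-P^rh)\le2\operatorname{span}(h).
$$

The first active step adds at most $\operatorname{span}(c(\cdot,1))$, and after it the two beliefs coincide. This bounds every undiscounted partial sum. By summation by parts, each discounted sum is a convex combination of undiscounted partial sums. ∎

### 2.4 Some Examples

**Example 1 (Machine maintenance).** Consider model A with costs in $[0,1]$. Suppose that, from any state, an unattended machine is absorbed in its most costly state within expected time $\tau$. Then $h$ may be chosen with values in $[-\tau,0]$, so $D\le2\tau+1$.

**Example 2 (Delay-dependent payoffs).** Activating arm $i$ earns $p^i(k)\in[0,1]$, where $k$ is the time since its last activation and $p^i$ is eventually constant. This is model A with passive cost $0$ and active cost $1-p^i(k)$, so $D\le1$. The model of [12] is the case of non-decreasing $p^i$. Its constraint of at most $m$ activations is obtained by adding $m$ arms with zero payoff.

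## 3. Relaxation bounds

For average cost we use Whittle's bound in its Lagrangian form:

$$
\underline J_1=\sup_{\lambda\in\mathbb R}\Big\{\sum_ig^i(\lambda)-\lambda m\Big\},
\qquad
g^i(\lambda)=\inf_{(a_t)}\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\big[\bar c^i(\pi^i_t,a_t)+\lambda a_t\big].
$$

For discounted cost we use the per-period relaxation of [3, 4, 5], which corresponds to one multiplier for each time:

$$
\underline J_\beta=\inf\Big\{\mathbb E\,J_\beta(\boldsymbol A):\ \boldsymbol A\text{ is a random schedule and }\mathbb E\sum_iA^i_t=m\text{ for all }t\Big\}.
$$

In both cases $\underline J_\beta\le J^*_\beta$. For model B we use the same definitions, with expected costs and with policies that may depend on the observations.

## 4. The relaxation gap for models A and B

**Theorem 1.** Consider any $n$ unobserved arms and any $1\le m<n$.

1. If $\beta=1$ and $D<\infty$, then
$$J^*_1\le\underline J_1+3D.$$
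More precisely, for every $T\ge1$ some feasible schedule of period $T$ has average cost at most $\underline J_1+3D+(4n+1)D/T$.
2. If $\beta<1$, then
$$J^*_\beta\le\underline J_\beta+14D.$$

The proof is in Section 6.2. By Proposition 1, the theorem applies to every instance of model A, with a bound that does not depend on $\beta$. In Example 2, the best average payoff is within $3$ of the relaxation, whether or not the payoffs are monotone.

The next result shows that a term of order $D$ is needed, and that the theorem does not extend to model B.

**Proposition 2.**

1. For every $m\ge1$, there is an instance of model A with $D\le5$ and $J^*_1-\underline J_1\ge1/8$.
2. For every $r\ge1$, there is an instance of model B with $n=3r$ two-state arms, $m=2r$ and costs in $\{0,1\}$, such that
$$J^*_\beta-\underline J_\beta\ge\beta\sqrt r/4\qquad\text{for all }\beta\in(0,1].$$
In this instance, the next state of an arm does not depend on its current state.

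The proof is in Section 6.4.

**Some remarks**

1. In Example 1 with $\tau$ fixed, the gap per arm is $O(1/n)$, uniformly in $\beta$. In model B it can be of order $1/\sqrt n$.
2. The memory can be large when machines age slowly. Theorem 1 is useful when the costs at stake in the whole system are large compared with $D$.
3. Theorem 1 concerns the optimal schedule and makes no claim about the Whittle index policy. Its proof uses fixed-point arguments and does not give an efficient algorithm. Theorem 3 below gives an algorithm, at the price of a logarithmic factor.

## 5. Construction of schedules

A relaxed solution gives each arm a lottery over action sequences. We make the arm follow one of these sequences at a time, switching between them occasionally. Each switch costs at most $D$. We show that the budget can be met exactly with about three switches per time step in the entire system.

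### 5.1 A splicing theorem

A *labelling* is a right-continuous step function $\sigma:[0,1)\to[k]$ with finitely many jumps.

**Theorem 2.** Let $f_1,\dots,f_k:[0,1)\to\mathbb R^d$ be bounded and measurable, and let $p$ be a PMF on $[k]$. There is a labelling $\sigma$ with at most $3d-2$ jumps such that

$$
\int_0^1f_{\sigma(x)}(x)\,dx=\sum_{j=1}^kp_j\int_0^1f_j(x)\,dx .
$$

The proof is in Section 6.1. The number of jumps depends on neither $k$ nor $p$, which is what removes $n$ from Theorem 1.

### 5.2 Plans

Fix a horizon $T$. Let $\omega_t=(1-\beta)\beta^t$ if $\beta<1$, and let $\omega_t=1/T$ if $\beta=1$. For $u\in\{0,1\}^T$, let $c^i_t(u)$ be the expected cost of arm $i$ at time $t$ when it follows $u$ from $\pi^i_0$.

A *plan* is an array $\mu=(\mu^i_t)$, with $i\in[n]$ and $0\le t<T$, of PMFs on $\{0,1\}^T$ such that

$$
\sum_i\sum_u\mu^i_t(u)\,u_t=m\qquad\text{for every }t<T. \tag{1}
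$$

Its *nominal cost* is

$$
\hat J(\mu)=\sum_{t<T}\omega_t\sum_i\sum_u\mu^i_t(u)\,c^i_t(u).
$$

We use the following terms.

- A plan is *constant on* an interval $I$ if, for each $i$, the PMF $\mu^i_t$ is the same for all $t\in I$.
- A plan $\nu$ *refines* $\mu$ if $\hat J(\nu)\le\hat J(\mu)$ and the support of each $\nu^i_t$ lies in that of $\mu^i_t$. A refinement *on* $I$ changes nothing outside $I$.
- A plan is *pure* if every $\mu^i_t$ is a point mass, say at $u^{i,t}$. It has a *switch* at $(i,t)$ if $u^{i,t}\ne u^{i,t-1}$. The *weight* of this switch is $\omega_t$.

A pure plan prescribes the actions $a^i_t=(u^{i,t})_t$, which are feasible by (1).

**Lemma 1.** The actions prescribed by a pure plan $\mu$ satisfy

$$
\sum_{t<T}\omega_t\sum_i\bar c^i(\pi^i_t,a^i_t)\le\hat J(\mu)+D\sum_{\text{switches }(i,t)}\omega_t .
$$

*Proof.* For each arm, split time into maximal runs on which $u^{i,t}$ equals a fixed sequence $u$. On the first run, the true and nominal costs agree. On a run that starts at $s>0$, both costs come from applying the same actions. The true cost starts from the actual belief at time $s$, and the nominal cost starts from the belief that $u$ would have produced. Both beliefs are reachable, and $\omega_{s+t}=\omega_s\beta^t$. The difference is therefore at most $\omega_sD$. ∎

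The next lemma is the usual vertex-counting argument behind [9, 10].

**Lemma 2.** A plan that is constant on $I$ has a refinement on $I$ that is constant on $I$, and in which all but at most $|I|$ arms have a point mass on $I$. If $|I|=1$, all arms can be given a point mass on $I$.

*Proof.* Minimize the nominal cost on $I$ over one PMF per arm, within the current supports and subject to (1) for $t\in I$. This linear program is feasible and has $n+|I|$ equality constraints. An optimal vertex has at most $n+|I|$ nonzero entries, and every arm needs at least one. This proves the first claim.

If $I=\{t\}$, at most one arm is not a point mass, and that arm mixes two sequences. By (1), its mean action at time $t$ is an integer. Hence both sequences take the same action at $t$, and we keep the cheaper one. ∎

**Lemma 3.** A plan that is constant on $I$ has a refinement on $I$ that is pure on $I$ and has at most $3|I|+1$ switches $(i,t)$ with $t-1,t\in I$.

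*Proof.* Let $\mu^i$ be the PMF of arm $i$ on $I$. Take as labels the tuples $j=(u^1,\dots,u^n)$ with $u^i$ in the support of $\mu^i$, and let $p_j=\prod_i\mu^i(u^i)$.

Divide $[0,1)$ into $n|I|$ equal cells indexed by $(i,t)\in[n]\times I$. Order the cells by arm, and by time within each arm. On cell $(i,t)$, define

$$
f_j=n|I|\,\big(u^i_t\,e_t,\ \omega_tc^i_t(u^i)\big)\in\mathbb R^{I}\times\mathbb R ,
$$

where $e_t$ is the $t$-th unit vector. The vector $\sum_jp_j\int f_j$ has first $|I|$ coordinates equal to $m$. Its last coordinate is the nominal cost on $I$. Theorem 2, with $d=|I|+1$, gives a labelling $\sigma$ with this integral and at most $3|I|+1$ jumps.

For $t\in I$, let $\nu^i_t(u)$ be the fraction of cell $(i,t)$ on which the $i$-th component of $\sigma$ equals $u$. Keep $\nu=\mu$ outside $I$. Then $\nu$ satisfies (1) and refines $\mu$. Apply Lemma 2 to each singleton $\{t\}\subset I$. This selects a sequence $u^{i,t}$ in the support of each $\nu^i_t$.

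In cell $(i,t)$, choose a point $x_{i,t}$ at which the $i$-th component of $\sigma$ equals $u^{i,t}$. A switch at $(i,t)$ forces a jump of $\sigma$ in $(x_{i,t-1},x_{i,t}]$. These intervals are disjoint, so there are no more switches than jumps. ∎

### 5.3 Halving algorithm

Lemma 3 does not control when the switches occur, and under discounting early switches cost more. We therefore first divide the horizon into short blocks. In this subsection $\beta<1$, the horizon $T$ is a power of two, and

$$
N=\min\Big\{n,\ \frac3{1-\beta}\Big\}\ge2 .
$$

---

**Algorithm 1: Halving to block length $L$**

**Input:** the arms, $m$, $\beta$, and powers of two $L\le T$.

1. Among the plans that are constant on $\{0,\dots,T-1\}$, find one of least nominal cost.
2. For $\ell=T,T/2,\dots,2L$, apply Lemma 2 to every dyadic interval of length $\ell$ in $\{0,\dots,T-1\}$.

---

Step 1 solves the per-period relaxation truncated at $T$. Costs are non-negative, so its value is at most $\underline J_\beta$. Thus the output has nominal cost at most $\underline J_\beta$. It is constant on each dyadic interval of length $L$.

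**Lemma 4.** In any pure refinement of the output of Algorithm 1, the switches at times divisible by $L$ have total weight at most

$$
\sum_{\ell=2L,4L,\dots,T}\min\{1,N/\ell\}.
$$

*Proof.* A positive multiple $t<T$ of $L$ is the midpoint of a unique dyadic interval $I$, whose length satisfies $2L\le\ell\le T$. If an arm has a point mass on $I$ after $I$ is processed, it keeps that point mass in every refinement. Such an arm cannot switch at $t$. By Lemma 2, at most $\min\{n,\ell\}$ arms switch at $t$.

Put $y=\ell(1-\beta)/2$. Since $\ln(1/\beta)\ge1-\beta$, the weights of the midpoints at level $\ell$ sum to at most

$$
\frac{(1-\beta)\beta^{\ell/2}}{1-\beta^\ell}
=\frac{1-\beta}{2\sinh\big(\frac\ell2\ln\frac1\beta\big)}
\le\frac1\ell\cdot\frac y{\sinh y}
\le\frac1\ell\min\Big\{1,\frac3{\ell(1-\beta)}\Big\}.
$$

The last step uses $\sinh y/y\ge1+y^2/6\ge\max\{1,2y/3\}$. Multiplying by $\min\{n,\ell\}$ gives at most $\min\{1,N/\ell\}$. ∎

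Halving all the way to $L=1$ avoids Theorem 2 and requires only linear programming.

**Theorem 3.** Consider model A with rational data and $\beta<1$, and let $\varepsilon\in(0,1)$. In time polynomial in the input size, $1/(1-\beta)$ and $\log(1/\varepsilon)$, one can compute feasible actions for a finite initial period such that every feasible continuation $\boldsymbol a$ satisfies

$$
J_\beta(\boldsymbol a)\le\underline J_\beta+(1+\log_2N)\,D+\varepsilon .
$$

The proof is in Section 6.3.

## 6. Proof of Main Results

### 6.1 Proof of Theorem 2

We use two classical results. Let $\Delta=\{z\in\mathbb R^d_{\ge0}:\sum_sz_s=1\}$.

**KKM lemma [21].** Let $B_1,\dots,B_d\subset\Delta$ be closed. Suppose that, for each nonempty $S\subset[d]$, the face $\{z\in\Delta:z_s=0\text{ for }s\notin S\}$ is contained in $\bigcup_{s\in S}B_s$. Then $\bigcap_sB_s\neq\emptyset$.

**Hobby–Rice theorem [15].** For every integrable $f:[0,1)\to\mathbb R^d$, there is a step function $\chi:[0,1)\to\{-1,1\}$ with at most $d$ sign changes such that $\int\chi f=0$.

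Write $V(\sigma)=\int f_{\sigma(x)}(x)\,dx$ and $v=\sum_jp_j\int f_j$. Let $\mathcal V$ be the set of vectors $V(\sigma)$ for which $\sigma$ has at most $3d-2$ jumps. It is a finite union of continuous images of a simplex, so it is compact. It therefore suffices to find points of $\mathcal V$ arbitrarily close to $v$.

For $z\in\Delta$, let $I_1(z),\dots,I_d(z)$ be the consecutive half-open intervals of lengths $z_1,\dots,z_d$ that partition $[0,1)$. Let $F_{s,j}(z)=\int_{I_s(z)}f_j$. We first reduce the mixture to two labels per interval.

**Lemma 5.** For every $\varepsilon>0$, there are $z\in\Delta$ and PMFs $q_1,\dots,q_d$ on $[k]$, each supported on at most two labels, such that

$$
\Big\|\sum_{s,j}q_{s,j}F_{s,j}(z)-v\Big\|\le3\varepsilon .
$$

*Proof.* Let $M=\sup_{j,x}\|f_j(x)\|$. Divide $[0,1)$ into $K$ equal cells $C_1,\dots,C_K$, where $K\ge2$ and $4dM/K\le\varepsilon$. For $\gamma\in(0,\varepsilon^2)^{K\times k}$ and $\theta\in\mathbb R^d$, define

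$$
G_{s,j}(z)=\sum_b|C_b\cap I_s(z)|\,\gamma_{b,j},
\qquad
H_{s,j}(z,\theta)=G_{s,j}(z)+\langle\theta,F_{s,j}(z)\rangle .
$$Call $s$ *crowded* at $(z,\theta)$ if $z_s\ge2/K$ and three distinct labels $j$ have the same value of $H_{s,j}(z,\theta)$.

*Step 1: for almost every $\gamma$, there is no $(z,\theta)$ at which all $s\in[d]$ are crowded.*

Suppose that such a pair exists. Then each $I_s(z)$ contains a whole cell $C_{b_s}$ and has three tied labels $j_s,j'_s,j''_s$. There are finitely many choices of these indices, so we may fix one.

The two tie equations for $s$ can be solved for $\gamma_{b_s,j'_s}$ and $\gamma_{b_s,j''_s}$, whose coefficients are $1/K$. The cells $C_{b_{s'}}$ with $s'\ne s$ do not meet $I_s(z)$, so they do not appear in these equations. Hence $2d$ distinct coordinates of $\gamma$ are functions of $z$, $\theta$ and the other $Kk-2d$ coordinates. These functions are locally Lipschitz because the $f_j$ are bounded.

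The number of free parameters is

$$
(d-1)+d+(Kk-2d)=Kk-1 .
$$

A locally Lipschitz image of a subset of $\mathbb R^{Kk-1}$ has measure zero in $\mathbb R^{Kk}$. This proves Step 1. Fix a $\gamma$ outside the exceptional set.

*Step 2: a convex program for each partition.*

For $z\in\Delta$, minimize over $d$-tuples $q$ of PMFs the function

$$
\Psi_z(q)=\frac12\Big\|\sum_{s,j}q_{s,j}F_{s,j}(z)-v\Big\|^2+\sum_{s,j}q_{s,j}G_{s,j}(z).
$$

The squared norm is strictly convex, so all minimizers have the same residual

$$
\theta(z)=\sum_{s,j}q_{s,j}F_{s,j}(z)-v .
$$

The map $z\mapsto\theta(z)$ is continuous. Indeed, the feasible set is compact and $\Psi$ is jointly continuous, so as $z'\to z$ every limit point of minimizers for $z'$ is a minimizer for $z$.

The choice $q_s=p$ for all $s$ has zero residual and value at most $\varepsilon^2$. Since $G\ge0$, it follows that $\|\theta(z)\|\le\sqrt2\,\varepsilon$.

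At a minimizer, $\partial\Psi_z/\partial q_{s,j}=H_{s,j}(z,\theta(z))$. By first-order optimality, this value is the same for all labels in the support of $q_s$.

*Step 3: choice of the partition.*

Let $B_s$ be the set of $z$ such that $s$ is crowded at $(z,\theta(z))$. This set is closed, and it does not meet the face $\{z_s=0\}$. If the sets $B_s$ covered $\Delta$, they would therefore satisfy the hypothesis of the KKM lemma. They would then have a common point, contrary to Step 1. Hence some $z$ lies in no $B_s$.

Take a minimizer $q$ for this $z$. If $z_s\ge2/K$, then $q_s$ is supported on at most two labels, by Step 2. If $z_s<2/K$, replace $q_s$ by any point mass. These replacements change the residual by at most $4dM/K\le\varepsilon$ in total. ∎

We now remove the remaining mixtures.

**Lemma 6.** If each $q_s$ is supported on at most two labels, then $\sum_{s,j}q_{s,j}F_{s,j}(z)\in\mathcal V$.

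*Proof.* Let $Z$ be the set of interior division points of the partition, so that $|Z|\le d-1$. Let $e(\sigma)$ be the number of jumps of $\sigma$ outside $Z$.

We claim that, for any two labellings $\sigma'$ and $\sigma''$, there is a labelling $\sigma$ with

$$
V(\sigma)=\frac{V(\sigma')+V(\sigma'')}2,
\qquad
e(\sigma)\le\frac{e(\sigma')+e(\sigma'')}2+d. \tag{2}
$$

Apply the Hobby–Rice theorem to $f_{\sigma'(x)}(x)-f_{\sigma''(x)}(x)$, taking $\chi$ right-continuous. Let $\sigma_+$ equal $\sigma'$ where $\chi=1$ and $\sigma''$ where $\chi=-1$. Let $\sigma_-$ make the opposite choices. Then

$$
V(\sigma_+)=V(\sigma_-),\qquad V(\sigma_+)+V(\sigma_-)=V(\sigma')+V(\sigma'').
$$

Away from the sign changes of $\chi$, the pair $\sigma_+,\sigma_-$ has the same jumps as the pair $\sigma',\sigma''$. Thus $e(\sigma_+)+e(\sigma_-)\le e(\sigma')+e(\sigma'')+2d$, and one of $\sigma_+,\sigma_-$ satisfies (2).

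For each $s$, name two labels, possibly equal, that carry $q_s$. Write the weight of the first in binary as $\sum_{r\ge1}2^{-r}\alpha_{s,r}$. Let $\tau_r$ be the labelling that uses the first label on $I_s(z)$ if $\alpha_{s,r}=1$, and the second otherwise. Then $e(\tau_r)=0$ and

$$
\sum_{s,j}q_{s,j}F_{s,j}(z)=\sum_{r\ge1}2^{-r}V(\tau_r). \tag{3}
$$

Fix $R\ge1$ and set $\sigma_R=\tau_R$. For $r=R-1,\dots,1$, obtain $\sigma_r$ by applying (2) to $\tau_r$ and $\sigma_{r+1}$. Since $e(\sigma_r)\le e(\sigma_{r+1})/2+d$, induction gives $e(\sigma_r)<2d$. Therefore $\sigma_1$ has at most $(2d-1)+(d-1)=3d-2$ jumps. Moreover,

$$
V(\sigma_1)=\sum_{r<R}2^{-r}V(\tau_r)+2^{-(R-1)}V(\tau_R).
$$

As $R\to\infty$, this converges to (3). The result follows because $\mathcal V$ is closed. ∎

By Lemmas 5 and 6, the vector $v$ is within $3\varepsilon$ of $\mathcal V$ for every $\varepsilon>0$. Hence $v\in\mathcal V$, which proves Theorem 2. ∎

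### 6.2 Proof of Theorem 1

#### 6.2.1 Part 1

Fix $T$, and let

$$
g^i_T(\lambda)=\min_{u\in\{0,1\}^T}\frac1T\sum_{t<T}\big[c^i_t(u)+\lambda u_t\big].
$$

In an infinite action sequence, every block of $T$ steps starts from a reachable belief. Its cost, including the penalty $\lambda$, is therefore at least $Tg^i_T(\lambda)-D$. It follows that $g^i(\lambda)\ge g^i_T(\lambda)-D/T$.

By linear programming duality, there are random sequences $U^i\in\{0,1\}^T$ such that $\frac1T\sum_{i,t}\mathbb E\,U^i_t=m$ and

$$
\frac1T\sum_{i,t}\mathbb E\,c^i_t(U^i)=\sup_\lambda\Big\{\sum_ig^i_T(\lambda)-\lambda m\Big\}\le\underline J_1+\frac{nD}T .
$$

Let $S$ be an independent uniform element of $\{0,\dots,T-1\}$, and set $\tilde U^i_t=U^i_{(t+S)\bmod T}$. Then $\mathbb E\sum_i\tilde U^i_t=m$ for every $t$. Each rotated sequence consists of at most two runs of the original sequence, both started from reachable beliefs. Its total cost thus exceeds the original cost by at most $2D$. The laws of the $\tilde U^i$ therefore form a plan that is constant on $\{0,\dots,T-1\}$ and has nominal cost at most $\underline J_1+3nD/T$.

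Apply Lemma 3 to the whole horizon, and then Lemma 1. We obtain $T$ steps of feasible actions whose mean cost is at most

$$
\underline J_1+\frac{3nD}T+\frac{(3T+1)D}T .
$$

Repeat these actions periodically. Each later period starts from reachable beliefs, so its total cost exceeds that of the first period by at most $nD$. The average cost is therefore at most $\underline J_1+3D+(4n+1)D/T$. Letting $T\to\infty$ gives $J^*_1\le\underline J_1+3D$. ∎

#### 6.2.2 Part 2

Let $L$ be the largest power of two not exceeding $N$. Then $L\ge2$, $N<2L$ and $L(1-\beta)\le3$. Take any power of two $T\ge L$. Run Algorithm 1, and apply Lemma 3 to every dyadic interval of length $L$. The result is a pure plan with nominal cost at most $\underline J_\beta$.

By Lemma 4, its switches at multiples of $L$ have total weight at most

$$
\frac N{2L}+\frac N{4L}+\dots=\frac NL<2 .
$$

The block that starts at time $jL$ contains at most $3L+1\le3.5L$ other switches, each of weight at most $\omega_{jL}$. Put $y=L(1-\beta)\le3$. The total weight of these switches is at most

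$$
3.5L\,\frac{1-\beta}{1-\beta^L}\le3.5\,\frac y{1-e^{-y}}\le3.5\,\frac3{1-e^{-3}}<12 .
$$

By Lemma 1, the first $T$ steps contribute at most $\underline J_\beta+14D$ to the cost. Any feasible continuation adds at most $\beta^T\sum_i\max c^i$. Letting $T\to\infty$ proves the claim. ∎

### 6.3 Proof of Theorem 3

Let $T$ be the least power of two with $\beta^T\sum_i\max c^i\le\varepsilon$. Run Algorithm 1 with $L=1$, and then apply Lemma 2 to every singleton. The result is a pure plan with nominal cost at most $\underline J_\beta$.

Write $\log_2N=b+x$, where $b$ is an integer and $0\le x<1$. By Lemma 4, the total weight of the switches is at most

$$
\sum_{j\ge1}\min\{1,N2^{-j}\}=b+2^x\le1+\log_2N .
$$

Lemma 1 and the choice of $T$ give the bound on the cost.

It remains to check the running time. The horizon $T$ is polynomial in the stated parameters. By the restart property, the belief of an arm at time $t$ is one of $\pi_0P^t,Q,QP,\dots,QP^{t-1}$. Its action sequences are therefore the paths of a layered graph with $O(T^2)$ arcs, and the arc costs have polynomial bit length.

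Step 1 of the algorithm is thus a linear program with one unit flow per arm and $T$ coupling constraints. Path decomposition turns each flow into a PMF supported on $O(T^2)$ sequences. There remain $2T-1$ applications of Lemma 2. Each finds an optimal vertex of a linear program of polynomial size, with constraint coefficients in $\{0,1\}$ and right-hand sides in $\{1,m\}$. Only the supports are passed from one program to the next, so bit lengths do not accumulate. ∎

### 6.4 Proof of Proposition 2

#### 6.4.1 Part 1

We use a standard infeasible instance of pinwheel scheduling. An arm with *deadline* $w$ has states $0,\dots,w-1$ and starts in state $0$. The passive action moves it from $x$ to $\min\{x+1,w-1\}$, and the active action returns it to $0$. The cost is $1$ when the arm is passive in state $w-1$, and $0$ otherwise. Thus an arm that is passive for $w$ consecutive steps pays at the last of them.

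Take three arms with deadlines $2$, $3$ and $6$, together with $m-1$ arms with deadline $1$. Two trajectories of an arm under the same actions coincide after five steps, so $D\le5$. Activating an arm every $w$ steps shows that $g(\lambda)\le\lambda/w$. The reciprocals of the deadlines sum to $m$, so $\underline J_1=0$.

Suppose that a feasible schedule pays nothing during eight consecutive steps. The arms with deadline $1$ are then always active, which leaves one activation per step. The arm with deadline $6$ is active at some time $t$ among the middle six steps. The arm with deadline $2$ must then be active at $t-1$ and $t+1$. So the arm with deadline $3$ is passive at $t-1$, $t$ and $t+1$, which is a contradiction. Hence $J^*_1\ge1/8$. ∎

#### 6.4.2 Part 2

Each arm is either good or bad. A passive arm is bad at the next step. An active arm is good at the next step with probability $1/2$, and the outcome is observed. The cost is $1$ when a bad arm is passive, and $0$ otherwise. Initially, $r$ specified arms are good and the other $2r$ are bad. The operator therefore always knows every state.

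The policy that activates exactly the bad arms has zero cost. By induction, its expected number of activations is $2r$ at every time. Hence $\underline J_\beta=0$ for all $\beta\in(0,1]$.

Under any feasible policy, the number $Y$ of good arms at a time $t\ge1$ is binomial with parameters $2r$ and $1/2$. At least $(r-Y)^+$ bad arms must remain passive. The expected cost at each such time is therefore at least

$$
\mathbb E(r-Y)^+=\frac r2\binom{2r}r4^{-r}\ge\frac{\sqrt r}4 .
$$

Averaging or discounting over $t\ge1$ gives the claim. ∎

## 7. Conclusion

For unobserved restless bandits, the relaxation gap of the entire system is at most a constant times the largest memory of a single arm. This holds for Whittle's bound under average cost and for the per-period relaxation under discounted cost. The restart property bounds the memory uniformly in the discount factor. The two models of [1], although both indexable, therefore behave differently: model A has a bounded gap, while model B can have a gap of order $\sqrt n$.

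Two questions remain open. One is the best constant in Theorem 1, which lies between $1/40$ and $3$ for average cost. The other is whether a gap of $O(D)$ can be attained in polynomial time.
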